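# SYNCHRONIZATION VERSUS ACCURACY OF THE NORMALIZED PERCEPTRON ALGORITHM FOR NON-SEPARABLE GAUSSIAN INPUT VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two normalized perceptrons with different initial weights are trained on the same stream of non-separable Gaussian input vectors in $R^k$. We ask whether they eventually give the same answers. We show that they do for large learning rates and do not for small ones, and we locate the transition at $\alpha_*/k+O(k^{-2})$, with $\alpha_*$ explicit. In high dimensions, this is also the rate at which the normalized and the standard perceptron are equally accurate. Thus, away from the transition, normalization lowers the error exactly when it makes the answers depend forever on the initial weights. We also find the frequency of disagreement below the transition and the exponentially long time needed to agree above it.

*2020 Mathematics Subject Classification:* 60J05, 37H15, 62M45.

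*Keywords and phrases:* normalized perceptron algorithm, non-separable classification, random dynamical systems, synchronization, metastability.

## 1. Introduction

The perceptron of Rosenblatt [5] learns a linear classification rule by correcting its mistakes. When the two populations overlap, the corrections never stop, and the weights form a Markov chain.

Suppose that the populations are normally distributed in $R^k$, $k\ge2$, with means $\pm\mu$ and identity covariance. After reversing the sign of the examples from the second population, the inputs $Z_1,Z_2,\dots$ are i.i.d. normal with mean $\mu$ and identity covariance. A weight vector $w$ misclassifies $Z$ when $w\cdot Z\le0$. The *standard perceptron algorithm* with learning rate $\eta>0$ is

$$V_n=V_{n-1}+\eta Z_n1_{\{V_{n-1}\cdot Z_n\le0\}},\qquad V_0\ne0.\tag{1.1}$$

Burton, Dehling and Venema [10] proposed the *normalized perceptron algorithm*

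$$W_n=\frac{W_{n-1}+\eta Z_n1_{\{W_{n-1}\cdot Z_n\le0\}}}{|W_{n-1}+\eta Z_n1_{\{W_{n-1}\cdot Z_n\le0\}}|},\qquad |W_0|=1.\tag{1.2}$$

Venema [12] studied the geometric ergodicity of (1.2) for $k=2$, and reported simulations in which (1.2) stays closer to the optimal direction than (1.1). Ergodicity means that the *distribution* of $W_n$ forgets $W_0$. A user, however, has only one stream of examples. Does the classifier trained on that stream forget $W_0$? We will see that this question and the advantage of normalization are decided by the same constant, in opposite directions.

For smooth random dynamical systems, synchronization is usually decided by the sign of a Lyapunov exponent; see Baxendale and Stroock [9] and, for circle maps, Goverse, Homburg and Lamb [13]. We borrow their use of powers and logarithms of the distance as test functions. Their theorems do not cover (1.2), which is discontinuous. Gorodetski and Kleptsyn [1] treat discontinuous maps that are piecewise isometries. Exponentially long transients in locally stable discontinuous systems are known, mainly from simulations, as *stable chaos*; see Politi and Torcini [2].

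The closest work on perceptrons that we know is by Metzler, Kinzel and Kanter [11]. By the methods of statistical physics, they found a critical learning rate for normalized perceptrons trained on *each other's outputs*. Our perceptrons do not interact. Describing on-line learning by the mean increments of a few overlaps is a standard method; see Biehl and Schwarze [7], Barkai et al. [8], Mace and Coolen [4] and, for limit theorems on bounded intervals of rescaled time, Ben Arous et al. [6]. Such limits do not detect our transition, because just above it synchronization takes exponentially many steps in $k$.

In the next section, we locate the transition. Section 3 compares the two algorithms and contains the main result, Theorem 3.4. Section 4 determines how often, and for how long, two copies disagree.

## 2. Sufficient Conditions for Synchronization and for Persistent Disagreement

Let $W_n$ and $\tilde W_n$ be generated by (1.2) from the same inputs. They *disagree at time $n$* if exactly one of $W_{n-1},\tilde W_{n-1}$ misclassifies $Z_n$.

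**Definition 2.1.** Algorithm (1.2) *synchronizes* if, for all $W_0,\tilde W_0$, almost surely there are only finitely many disagreements and $|W_n-\tilde W_n|\to0$ geometrically fast. It has *persistent disagreement* if, for all $W_0\ne\tilde W_0$, the times of disagreement almost surely have positive lower density.

Fix $a=|\mu|\ge0$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $a$. We write $\|\cdot\|_j$ for the $L^j$ norm and put

$$\alpha=k\eta,\qquad t=k\eta^2,\qquad \varepsilon=\eta+t.$$

With $\phi,\Phi$ the standard normal density and distribution function, let

$$p(m)=\Phi(-m),\qquad h(m)=\phi(m)/p(m),\qquad g(m)=h(m)-m.$$

A unit vector $w$ has error probability $p(\mu\cdot w)$. A standard normal variable conditioned to exceed $m$ has mean $h(m)$ and variance $-g'(m)$. Hence $g$ is a decreasing diffeomorphism from $R$ onto $(0,\infty)$, and $h'=hg>0$. Define

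$$m_\alpha=\sqrt{a^2+\alpha^2/16}-\alpha/4,\qquad \ell(m)=p(m)\big(\alpha/2-g(m)\big),\qquad\gamma=\ell(m_\alpha).$$

The function $\alpha/2-g(m_\alpha)=\alpha/4+\sqrt{a^2+\alpha^2/16}-h(m_\alpha)$ is negative at $\alpha=0$ and has derivative at least $1/4$. Let $\alpha_*$ be its unique zero and let $m_*=m_{\alpha_*}$. Then

$$m_*h(m_*)=a^2,\qquad\alpha_*=2g(m_*),\qquad \frac{\gamma}{\alpha-\alpha_*}\ge c\quad(\alpha\ne\alpha_*).\tag{2.1}$$

For example, $\alpha_*=\sqrt{8/\pi}$ when $a=0$.

Consider one step from a state $(w,\tilde w)$ with input $Z$. Write

$$m=\mu\cdot w,\quad U=w\cdot Z,\quad I=1_{\{U\le0\}},\quad y=w+\eta IZ,\quad N=|y|,\quad S=\tfrac12(N^2-1),$$

and $p=p(m)$. Tildes mark the same quantities for $\tilde w$. Let

$$\rho=w\cdot\tilde w,\qquad D=1-\rho,\qquad q=P(I\ne\tilde I).$$

For a function $F$ of the state, $F^+$ is its value after the step, $\Delta F=F^+-F$, and $F_n$ is its value at time $n$. Split $Z=Z_\parallel+Z_\perp$ along a plane containing $w$ and $\tilde w$. Disagreement means that $Z_\parallel$ lies in a double wedge of angle $\arccos\rho$. The angular density of $Z_\parallel$ lies between $c$ and $C$, so

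$$c\sqrt D\le q\le C\sqrt D.\tag{2.2}$$

Finally, the variable $\Xi=\eta(|U|+|\tilde U|+|\mu\cdot Z|)+\eta^2|Z|^2$ satisfies $\|\Xi\|_j\le C_j\varepsilon$ for every $j<\infty$.

**Lemma 2.2.** *We have $\|N^{-1}\|_{7/4}\le C$, $|S|+|\Delta m|+|\Delta\rho|\le C\Xi$, and*

$$\begin{aligned}\Delta m&=\eta I\,\mu\cdot Z-mS+O(\Xi^2),\\ \Delta\rho&=\eta(I\tilde U+\tilde IU)+\eta^2|Z|^2I\tilde I-\rho(S+\tilde S)+O(\Xi^2).\end{aligned}\tag{2.3}$$

*Moreover, $ES=\eta\ell(m)+O(\eta^2)$, $E\Delta m=\eta v(m)+O(\varepsilon^2)$ and $E\Delta\rho=\eta B+O(\varepsilon^2)$, where*

$$\begin{aligned}v(m)&=p\,(a^2-m^2-\alpha m/2),\\ B&=(\tilde m-m)(p-\tilde p)+D\big[(m+\alpha/2)p+(\tilde m+\alpha/2)\tilde p\big]-\alpha q/2.\end{aligned}$$

**Proof.** On the disc of radius $1/2$ about the origin, the density of $w+\eta Z_\parallel$ is at most $\eta^{-2}\exp\{-\frac12\max(0,\frac1{2\eta}-a)^2\}\le C$. This bounds $EN^{-7/4}$.

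We have $S=I(\eta U+\eta^2|Z|^2/2)$, $m^+=\mu\cdot y/N$ and $\rho^+=y\cdot\tilde y/(N\tilde N)$. The pointwise estimates follow from Taylor's formula if $\Xi\le1/4$, and from the boundedness of $m$ and $\rho$ otherwise. For the means, use $E(IZ)=p\mu-\phi(m)w$ and $E(I\tilde I)=(p+\tilde p-q)/2$, together with $E(|Z|^2;A)=kP(A)+O(1)$ for events $A$ determined by $Z_\parallel$. □

Observe that, for $|m|\le a$,

$$v(m)=-p(m)(m-m_\alpha)(m+m_\alpha+\alpha/2),\qquad m+m_\alpha+\alpha/2\ge\alpha/4.\tag{2.4}$$

For $\alpha\ge g(a)$, define $b$ on $[-a,a]$ by $b(0)=0$ and $b'=(\ell-\gamma)/v$. The quotient $(\ell(m)-\gamma)/(m-m_\alpha)$ and its derivative are $O(1+\alpha)$. By (2.4), therefore, $b,b',b''$ are bounded by $C$, and Lemma 2.2 gives, at every state,

$$E\big(S-\Delta b(m)\big)=\eta\gamma+O(\varepsilon^2).\tag{2.5}$$

Next we compare the change in distance with the normalizing factors. Let $\Gamma(x,z)=|x||z|-x\cdot z$. For $D>0$,

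$$D^+=\frac{JD}{N\tilde N},\qquad\text{where } J=\frac{\Gamma(y,\tilde y)}{D}.$$

Put $L=\max(0,-\log J)$. Since $\log N\le S$,

$$\Delta\log D\ge-L-S-\tilde S.\tag{2.6}$$

**Lemma 2.3.** *At every state with $D>0$:*

(a) *$J\le1$ on $\{I=\tilde I\}$.*

(b) *$EL^2\le C_{k,\eta}$, a constant independent of the state. If $\rho\ge0$, then $E(L;I=\tilde I)\le C\eta^2$.*

(c) *If $k\ge7$, then $EL^2\le C/k^2$.*

**Proof.** We have $2\Gamma(y,\tilde y)=|y-\tilde y|^2-(N-\tilde N)^2$. On $\{I=\tilde I\}$ this gives $J=1-(N-\tilde N)^2/(2D)$, which proves (a).

For (b), choose orthonormal $e,u$ with $w-\tilde w=\sqrt{2D}\,e$ and $w+\tilde w=2\beta u$, where $\beta=\sqrt{(1+\rho)/2}$. Let $X_1=e\cdot Z$ and $X_2=u\cdot Z+\beta/\eta$. If $I=\tilde I=0$, then $L=0$. If $I=\tilde I=1$, then

$$N^2-\tilde N^2=2\eta\sqrt{2D}\,X_1,\qquad (N+\tilde N)^2\ge|y+\tilde y|^2\ge4\eta^2(X_1^2+X_2^2),$$

and hence $L\le\log(1+X_1^2/X_2^2)$. This bound has second moment at most $C$, because $X_2$ has density at most $1$. If $\rho\ge0$, the event $\{|X_2|<1/(2\eta)\}$ has probability at most $C\eta^4$, and outside it the bound is at most $4\eta^2X_1^2$. The Cauchy–Schwarz inequality gives $E(L;I=\tilde I)\le C\eta^2$.

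If $I=1$ and $\tilde I=0$, take a fixed unit vector $e_1\perp\tilde w$. Then $J\ge(N-y\cdot\tilde w)/2\ge(y\cdot e_1)^2/(4N)$. Since $(w+\eta Z)\cdot e_1$ is normal with variance $\eta^2$, this case contributes at most $C_{k,\eta}$ to $EL^2$. The remaining case is symmetric.

For (c), let $\Pi$ be the orthogonal projection onto the hyperplane perpendicular to $Z$. By the Cauchy–Schwarz inequality, orthogonal projections do not increase $\Gamma$. The product $\Gamma(x,z)\Gamma(x,-z)$ is the Gram determinant of $x,z$, so

$$\Gamma(\Pi w,\Pi\tilde w)\,\Gamma(\Pi w,-\Pi\tilde w)=(1-\rho^2)|Z_\perp|^2/|Z|^2.$$

The second factor is at most $1+\rho$. As $\Pi y=\Pi w$ and $\Pi\tilde y=\Pi\tilde w$, we get

$$\Gamma(y,\tilde y)\ge\Gamma(\Pi w,\Pi\tilde w)\ge D|Z_\perp|^2/|Z|^2,$$

where the last inequality extends to $\rho=-1$ by continuity. Thus $L\le|Z_\parallel|^2/|Z_\perp|^2$. The numerator and denominator are independent, and the denominator stochastically dominates a $\chi^2_{k-2}$ variable. Hence $EL^2\le C/((k-4)(k-6))$. □

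**Theorem 2.4.** *There is a constant $K=K(a)$ such that, in every dimension $k\ge2$:*

(i) *if $\eta\le\alpha_*/(k+K)$, then (1.2) has persistent disagreement;*

(ii) *if $\eta\ge\alpha_*/k+K/k^2$, then (1.2) synchronizes.*

**Proof.** (i) Here $\alpha_*-\alpha\ge K\eta$ and $\varepsilon\le C\eta$. If $\alpha<g(a)$, take $b=0$ and note that $\ell\le-p(a)g(a)/2$ on $[-a,a]$. Otherwise use (2.1) and (2.5). In both cases,

$$E(S-\Delta b(m))\le-c\eta(\alpha_*-\alpha)+C\eta^2.$$

Let $X=L+S+\tilde S-\Delta b(m)-\Delta b(\tilde m)$. Lemma 2.3(b) gives $EL\le C\eta^2+C'_{k,\eta}\sqrt q$ at every state, since $q\ge c$ when $\rho<0$. For $K$ large, it follows that

$$EX\le-\eta^2+C'_{k,\eta}\sqrt q.$$

Also, $EX^2$ is bounded over all states, and almost surely $D_n>0$ for all $n$.

By (2.6), the partial sums of $X$ along a trajectory are at least $\log(D_0/2)-C$. The strong law for martingales now gives

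$$\liminf_{n\to\infty}\frac1n\sum_{j<n}\sqrt{q_j}\ge\eta^2/C'_{k,\eta}\quad\text{a.s.}$$

So the averages of $q_j$ have a positive lower limit. By the same strong law, so do the averages of the disagreement indicators.

(ii) *Step 1: contraction in the mean.* Let $R=N^{-1}e^{\Delta b(m)}$. From $0\le N^{-1}-1+S\le4S^2/N$ and $|N^{-1}-1|\le2|S|/N$, we get

$$R=1-S+\Delta b(m)+O\big(\Xi^2(1+N^{-1})\big),\qquad|R-1|\le C\Xi(1+N^{-1}).$$

Hölder's inequality, (2.1) and (2.5) yield

$$ER\le1-c\eta(\alpha-\alpha_*)+C\varepsilon^2,\qquad\|R-1\|_{3/2}\le C\varepsilon.\tag{2.7}$$

We claim that $\sup_wER<1$, possibly after replacing $b$ by $0$. This replacement preserves the second bound in (2.7). There are three cases.

First, by (2.7), there is $\varepsilon_0>0$ such that the claim holds if $\alpha\ge2\alpha_*$ and $\varepsilon\le\varepsilon_0$.

Second, there is $A\ge2\alpha_*$ such that it holds with $b=0$ if $\alpha\ge A$ and $\varepsilon\ge\varepsilon_0$. To see this, take any sequence of parameters and states with $\alpha\to\infty$ and $\varepsilon\ge\varepsilon_0$. Along a subsequence, $t\to t_\infty\in(0,\infty]$, and either $k\to\infty$, or $k$ is constant and $t_\infty=\infty$. Then

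$$|w+\eta Z|^2=1+t\big(2U/\alpha+|Z|^2/k\big)\to1+t_\infty\quad\text{in probability}.\tag{2.8}$$

By uniform integrability, $EN^{-1}=1-p+p(1+t_\infty)^{-1/2}+o(1)$. Its upper limit is less than $1$, because $p\ge p(a)$.

Third, if $\alpha\le A$, then $\varepsilon^2\le C\eta/k$ and $\alpha-\alpha_*\ge K/k$. So (2.7) proves the claim when $K$ is large.

*Step 2: nearby weights may agree forever.* Choose $\kappa>0$ with $\sup_w ER\le1-2\kappa$, and put

$$G=\sqrt D\,e^{(b(m)+b(\tilde m))/2}.$$

By (2.2), $q\le C_0G$ for some $C_0=C_0(a)$. On $\{I=\tilde I\}$, Lemma 2.3(a) gives $G^+\le G\sqrt{R\tilde R}\le G(R+\tilde R)/2$. Hence

$$E(G^+-G;\,I=\tilde I)\le(-2\kappa+C\varepsilon q^{1/3})G\le-\kappa G\tag{2.9}$$

whenever $G<G_*:=c(\kappa/\varepsilon)^3$.

Start from $G_0<G_*$. Let $\sigma$ be the first time $n$ at which there is a disagreement or $G_n\ge G_*$. By (2.9), $E(G_n;\sigma>n)\le(1-\kappa)^nG_0$. By the Borel–Cantelli lemma, $G_n\to0$ geometrically fast a.s. on $\{\sigma=\infty\}$. Also, $P(\sigma=n+1)\le(C_0+1/G_*)(1-\kappa)^nG_0$, so

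$$E(\sigma;\sigma<\infty)\le C/\kappa^2.\tag{2.10}$$

For $G<G_*$, the inequality $e^{-x}\ge1-x$ and (2.9) give

$$E\big(e^{-C_0G^+/\kappa};I=\tilde I\big)\ge e^{-C_0G/\kappa}(1-q+C_0G)\ge e^{-C_0G/\kappa}.$$

Thus $e^{-C_0G_n/\kappa}$, set to zero at a disagreement and stopped at $\sigma$, is a submartingale with values in $[0,1]$. Therefore

$$P(\sigma=\infty)\ge e^{-C_0G_0/\kappa}-e^{-C_0G_*/\kappa}.\tag{2.11}$$

*Step 3: any two weights can come close.* Let $A'$ be large. If $\rho\ge-1/2$ and $|Z+A'(w+\tilde w)|\le1$, then both weights are updated and land near $Z/|Z|$. If $\rho<-1/2$ and $|Z-A'\tilde w|\le1$, then only $w$ is updated, and it lands near $\tilde w$. Hence $P(G^+\le G_*/2)$ has a positive lower bound over all states. By (2.11), so does the probability of the event in the definition of synchronization. This event is invariant under time shifts, so Lévy's zero–one law shows that it has probability one. □

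## 3. Accuracy of the Normalized and the Standard Perceptron Weight Processes

We now compare the errors of (1.1) and (1.2). Time tends to infinity first, and then $k\to\infty$ with $a$ fixed. All estimates are uniform in the deterministic initial weights.

**Definition 3.1.** For a function $X$ of the state, let $\langle X\rangle=\limsup_n\frac1n\sum_{j<n}EX_j$. The *long-run error rates* of (1.2) and (1.1) are

$$\mathcal E_{\rm norm}=\langle p(\mu\cdot W)\rangle,\qquad\mathcal E_{\rm std}=\langle p(\mu\cdot V/|V|)\rangle.$$

We will repeatedly use a telescoping argument: if $F$ is bounded below and $E\Delta F\le-X+\delta$ at every state, then $\langle X\rangle\le\delta$.

**Lemma 3.2.** *For algorithm (1.2), $\sup_{\eta>0}\langle(m-m_\alpha)^2\rangle\to0$ as $k\to\infty$.*

**Proof.** It suffices to consider sequences along which $t\to t_\infty\in[0,\infty]$. Lemma 2.2 and (2.4) give

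$$E\Delta\big[(m-m_\alpha)^2\big]\le-ct(m-m_\alpha)^2+C\varepsilon^2.$$

So $\langle(m-m_\alpha)^2\rangle\le C\varepsilon^2/t\le C(1/k+t)$, which settles the case $t_\infty=0$.

If $t_\infty>0$, then $\alpha\to\infty$ and $m_\alpha\to0$. By the identity in (2.8) and $\eta=\sqrt{t/k}$,

$$\frac{m+\eta\,\mu\cdot Z}{|w+\eta Z|}-\frac m{\sqrt{1+t_\infty}}\to0$$

in probability, uniformly in $w$. These variables are bounded. Hence $E\Delta(m^2)\le-c'm^2+o(1)$ for some $c'>0$, and $\langle m^2\rangle\to0$. □

The direction of $V_n$ follows (1.2) with the variable learning rate $\eta/|V_{n-1}|$. The next lemma says that this rate settles at the critical value $\alpha_*/k$.

**Lemma 3.3.** *Let $a>0$. For algorithm (1.1), put $m=\mu\cdot V/|V|$ and $r=|V|/(k\eta)$. Then, uniformly in $\eta$,*

$$\big\langle\min\{1,\,|m-m_*|+|r-1/\alpha_*|\}\big\rangle\to0\quad\text{as }k\to\infty.$$

**Proof.** Let $x=rm$ and $s=r^2$, and define $U,I$ using $w=V/|V|$. Then $\Delta x=I\mu\cdot Z/k$ and $\Delta s=I(2rU/k+|Z|^2/k^2)$, so

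$$kE\Delta x=p\,(a^2-mh(m)),\qquad kE\Delta s=p\,(1-2rg(m))+O(1/k).$$

In particular, $kE\Delta s\le C-cr$, and so $\langle r\rangle\le C$.

Let $F(x,s)$ be smooth, independent of $k$, and constant for large $s$. Define

$$\mathcal LF=p\,\big[(a^2-mh(m))F_x+(1-2rg(m))F_s\big].$$

Then $kE\Delta F=\mathcal LF+O_F(1/k)$, uniformly in the state. For bounded $r$, this is Taylor's formula. For large $r$, we have $\Delta F=0$ unless $|Z|\ge k$, which has probability $O(k^{-2})$. Consequently,

$$\langle-\mathcal LF\rangle\le C_F/k.\tag{3.1}$$

Put $r_-=1/(4g(-a))$, $r_+=1/g(a)$ and $Q=[r_-/2,2r_+]$. The factor $1-2rg(m)$ is at least $1/2$ for $r\le r_-$ and at most $-1$ for $r\ge r_+$. Given $A>2r_+$, choose $F=F(s)$ such that:

- $F_s\le0$ for $r\le r_-$, $F_s=0$ for $r_-\le r\le r_+$, and $F_s\ge0$ for $r\ge r_+$;
- $|F_s|=1$ for $r\in[0,A]\setminus Q$.

Then $-\mathcal LF\ge c1_{\{r\in[0,A]\setminus Q\}}$. Hence $\langle1_{\{r\notin Q\}}\rangle\le C_A/k+C/A$. As $A$ is arbitrary,

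$$\langle1_{\{r\notin Q\}}\rangle\to0.\tag{3.2}$$

Now let $M=M(r)=g^{-1}(1/(2r))$, and take

$$F=\frac{x^2}2-m_*xr+m_*\int_1^ruM(u)\,du,$$

multiplied by a smooth function of $r$ that equals $1$ near $Q$ and has compact support in $(0,\infty)$. For $r\in Q$, we have $F_x=r(m-m_*)$ and $F_s=m_*(M-m)/2$. Therefore

$$-\mathcal LF=pr\big[(m-m_*)(mh(m)-a^2)+m_*(M-m)(g(m)-g(M))\big].$$

Both terms in brackets are non-negative, and $m_*>0$. The first vanishes only at $m=m_*$, by (2.1), and the second only at $M=m$. So this continuous function on $[-a,a]\times Q$ vanishes only at $(m_*,1/\alpha_*)$. Since $\mathcal LF$ is bounded on the whole state space, (3.1) and (3.2) prove the lemma. □

**Theorem 3.4.** *Let $a>0$. As $k\to\infty$, uniformly in $\eta>0$,*

$$\mathcal E_{\rm norm}=\Phi(-m_{k\eta})+o(1),\qquad\mathcal E_{\rm std}=\Phi(-m_*)+o(1).$$

*For each $\delta>0$, there is $k_0=k_0(a,\delta)$ such that, for all $k\ge k_0$ and all $\eta>0$ with $|k\eta-\alpha_*|\ge\delta$, the following statements are equivalent:*

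(i) *$\mathcal E_{\rm norm}<\mathcal E_{\rm std}$;*

(ii) *the normalized algorithm does not synchronize;*

(iii) *the normalized algorithm has persistent disagreement;*

(iv) *$k\eta<\alpha_*$.*

**Proof.** The two formulas follow from Lemmas 3.2 and 3.3. For $a>0$, the function $\alpha\mapsto\Phi(-m_\alpha)$ is strictly increasing and equals $\Phi(-m_*)$ at $\alpha_*$. So (i) and (iv) are equivalent for large $k$. Theorem 2.4 shows that (ii) and (iii) are each equivalent to (iv). □

For example, if $a=1$, then $\alpha_*\approx1.16$. The optimal error is $\Phi(-1)\approx0.159$, and the limiting error of the standard perceptron is $\Phi(-m_*)\approx0.226$. The normalized algorithm attains every limiting error strictly between these two values, but only with persistent disagreement.

## 4. Frequency and Duration of Disagreement

We first consider rates below the transition. At $m=\tilde m=m_\alpha$, the drift in Lemma 2.2 becomes

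$$B_\alpha(\rho)=(\alpha+2m_\alpha)p(m_\alpha)(1-\rho)-\tfrac\alpha2Q_\alpha(\rho),\qquad Q_\alpha(\rho)=\frac1\pi\int_\rho^1\frac{e^{-m_\alpha^2/(1+u)}}{\sqrt{1-u^2}}\,du.$$

Here $Q_\alpha(\rho)$ is the value of $q$, because the derivative of a bivariate normal distribution function with respect to the correlation equals its density.

For $\rho\le0$, we have $Q_\alpha(\rho)/(1-\rho)<2p(m_\alpha)$. On $[0,1)$, this ratio increases strictly to infinity, as the integrand does. So $B_\alpha$ has a unique zero $\rho_\alpha\in(0,1)$, is positive on $[-1,\rho_\alpha)$, and is negative on $(\rho_\alpha,1)$. Put $q_\alpha=Q_\alpha(\rho_\alpha)$. This is a positive continuous function of $\alpha\in(0,\infty)$.

**Theorem 4.1.** *Fix $0<\alpha<\alpha_*$, and let $\eta=\alpha/k$ and $W_0\ne\tilde W_0$. Then $\langle|q-q_\alpha|\rangle\to0$ as $k\to\infty$. In particular, the limiting frequency of disagreement jumps from $q_{\alpha_*}>0$ to $0$ as $\alpha$ crosses $\alpha_*$.*

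**Proof.** Constants may now depend on $\alpha$. Let $X=L+S+\tilde S$. By Lemmas 2.2 and 2.3, $EX^2\le C/k^2$. For $D\le1$, we also have $EL\le C/k^2+C\sqrt q/k$, and hence

$$kEX\le2\gamma+C\big(D^{1/4}+|m-m_\alpha|+|\tilde m-m_\alpha|+1/k\big).$$

Here $\gamma<0$. Fix $\delta\in(0,1)$ with $C\delta^{1/4}\le|\gamma|$. Take a smooth function $f$ with $0\le f'\le1$, such that $f'=1$ on $(-\infty,\log(\delta/2)]$ and $f'=0$ on $[\log\delta,\infty)$. By (2.6),

$$\Delta f(\log D)\ge-f'(\log D)X-CX^2.$$

Since $-f$ is bounded below, telescoping and Lemma 3.2 give $\langle f'(\log D)\rangle\to0$. Thus $\langle1_{\{D\le\delta/2\}}\rangle\to0$.

Next, $kE\Delta[(\rho-\rho_\alpha)^2]=2(\rho-\rho_\alpha)B+O(1/k)$, and $B$ is uniformly continuous in $(m,\tilde m,\rho)$. Telescoping and Lemma 3.2 give $\langle(\rho_\alpha-\rho)B_\alpha(\rho)\rangle\to0$. The function being averaged is continuous and non-negative, and vanishes only at $\rho_\alpha$ and $1$. A neighborhood of $1$ has just been excluded. Hence $\langle|\rho-\rho_\alpha|\rangle\to0$, and the continuity of $q$ in $(m,\tilde m,\rho)$ proves the first claim. The second follows from Theorem 2.4(ii). □

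When $a=0$, the number $\rho_\alpha$ does not depend on $\alpha$. It is the root $\bar\rho\approx0.790$ of $\arccos\rho=\pi(1-\rho)$ in $(0,1)$, and $q_\alpha=1-\bar\rho\approx0.210$.

Above the transition, let $T$ be the time of the last disagreement, with $T=0$ if there is none. We estimate $T$ by exponential drift arguments of the kind used by Hajek [3].

**Lemma 4.2.** *Let $k\to\infty$ with $t\to0$ and $\alpha\ge\alpha_*$. Let $x$ be one of $\rho,m^2,\tilde m^2$, and put $\xi=\Delta x/t$. Fix a positive continuous function $\psi$ on $R$ and numbers $d>0$ and $x'<x''$. For any set of states $\mathcal A$, the following hold for large $k$, with $C'$ depending only on $a,\psi,d$.*

(a) *Suppose that $Ee^{\psi(x)\xi}\le1-d$ on $\mathcal A\cap\{x'\le x\le x''\}$. Starting from $x\le x'$, the probability of reaching $\{x\ge x''\}$ by time $n\ge1$ without leaving $\mathcal A$ is at most $C'n\exp(-t^{-1}\int_{x'}^{x''}\psi)$.*

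(b) *Suppose that $x=\rho$ and $Ee^{\psi(\rho)\xi}\ge1+d$ on $\mathcal A$. Then the mean exit time from $\mathcal A$ is at most $C'\exp(t^{-1}\int_{-1}^1\psi)$.*

**Proof.** By Lemma 2.2, $|\xi|\le C(|U|+|\tilde U|+|\mu\cdot Z|+|Z|^2/k)$. So each fixed exponential moment of $|\xi|$ is bounded for large $k$, uniformly in the state. Let $Y=\exp(t^{-1}\int_{x'}^x\psi)$. Since $\psi$ is uniformly continuous on the range of $x$,

$$E(Y^+/Y)=Ee^{\psi(x)\xi}+o(1)$$

uniformly, and this quantity is bounded.

In (a), we get $E\Delta Y\le0$ on $\mathcal A\cap\{x'\le x\le x''\}$ and $E\Delta Y\le C'$ on $\{x\le x'\}$. Stop the process on reaching $\{x\ge x''\}$ or leaving $\mathcal A$. Its mean at time $n$ is at most $1+C'n$, and Markov's inequality applies.

In (b), take $x'=-1$. Then $1\le Y\le\exp(t^{-1}\int_{-1}^1\psi)$, and $E\Delta Y\ge d/2$ on $\mathcal A$. Optional stopping gives the bound. □

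For $-1\le\rho<1$ and $\theta=\arccos\rho$, define

$$H(\rho,u)=\frac{\pi-\theta}{2\pi}\big(e^{u(1-\rho)}-1\big)+\frac\theta\pi\big(e^{-u\rho/2}-1\big).$$

This function is strictly convex in $u$ and tends to infinity as $u\to\infty$. It vanishes at $u=0$, where its slope is $(1-\rho-\theta/\pi)/2$. Its largest zero $\lambda(\rho)$ is therefore continuous in $\rho$, equal to $0$ for $\rho\le\bar\rho$, and positive for $\rho>\bar\rho$. The equation $H=0$ gives $(\pi-\theta)(1-\rho)\lambda\le2\theta$, so $\lambda=O((1-\rho)^{-1/2})$. Hence

$$\Lambda=\int_{\bar\rho}^1\lambda(\rho)\,d\rho$$

is a finite positive absolute constant. Numerically, $\Lambda\approx0.57$.

**Theorem 4.3.** *Let $W_0,\tilde W_0$ be uniform on the unit sphere, independent of each other and of the inputs. Let $k\to\infty$.*

(i) *If $\eta=\alpha/k$ with fixed $\alpha>\alpha_*$, then there are $c_1,c_2>0$, depending on $a$ and $\alpha$, such that $P(e^{c_1k}\le T\le e^{c_2k})\to1$.*

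(ii) *If $k\eta\to\infty$ and $k\eta^2\to0$, then $k\eta^2\log T\to\Lambda$ in probability, for every fixed $a$.*

**Proof.** In case (i), constants may depend on $\alpha$. The initial values of $\rho,m,\tilde m$ tend to $0$ in probability. We begin with three observations that apply to both cases.

First, by (2.2), for fixed $\rho''<1$,

$$P\big(T\le n\text{ and }\rho_j\le\rho''\text{ for all }j\le2n\big)\le\big(1-c\sqrt{1-\rho''}\big)^n.\tag{4.1}$$

Second, since $t\le\varepsilon\le Ct$, (2.7) allows us to take $\kappa=ct$ and $G_*\ge c$ in Step 2 of Theorem 2.4. Fix a small $\delta>0$. By (2.10) and (2.11), from any state with $D\le\delta$ and for large $k$,

$$P(\sigma=\infty)\ge\tfrac12e^{-C\sqrt\delta/t},\qquad E(\sigma;\sigma<\infty)\le C/t^2.$$

Let $\tau$ be the exit time from a set $\mathcal A$. Suppose that, from every state, the mean exit time from $\mathcal A\cap\{D>\delta\}$ is at most $\Theta$. Then

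$$E\min(T,\tau)\le2(\Theta+C/t^2)e^{C\sqrt\delta/t}.\tag{4.2}$$

To see this, proceed in rounds. In each round, wait until the state is outside $\mathcal A\cap\{D>\delta\}$. Stop there if it is outside $\mathcal A$, or if the time $\sigma$ counted from that moment is infinite. Otherwise, start a new round after these $\sigma$ steps. Given the past, each round has mean length at most $\Theta+C/t^2$ and is the last with probability at least $\frac12e^{-C\sqrt\delta/t}$. The total length is at least $\min(T,\tau)$, which proves (4.2).

Third, by (2.3),

$$\frac{\Delta\rho}t=\frac{I(\tilde U-\rho U)+\tilde I(U-\rho\tilde U)}\alpha+I\tilde I-\frac\rho2(I+\tilde I)+o(1),\tag{4.3}$$

where the remainder tends to $0$ in probability, uniformly in the state.

(i) Let $\mathcal A$ be the whole state space and let $\xi=\Delta\rho/t$. Since $(m-\tilde m)^2\le2a^2D$, Lemma 2.2 and (2.2) give $E\xi\le CD-c\sqrt D+o(1)$. This is bounded above by a negative constant on some fixed interval $[\rho',\rho'']\subset(0,1)$. So Lemma 4.2(a) applies with a small constant $\psi$. As $t=\alpha^2/k$, (4.1) gives the lower bound.

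For the upper bound, suppose $D>\delta$. Consider the event that $|Z_\parallel|$ is below a small constant and that both weights are updated (if $\rho\ge-1/2$) or exactly one is (if $\rho<-1/2$). Its probability is bounded below. On it, $I\tilde I-\rho(I+\tilde I)/2\ge\min(\delta,1/4)$. By (4.3), $P(\xi\ge c')\ge c'$ for some fixed $c'>0$ and all large $k$. So Lemma 4.2(b) applies on $\{D>\delta\}$ with a large constant $\psi$. Now (4.2) and Markov's inequality give the upper bound.

(ii) Fix $\beta>0$ and let $\mathcal A=\{m^2<2\beta,\ \tilde m^2<2\beta\}$. By (2.3), $\Delta(m^2)/t=-Im^2+o(1)$ in probability, uniformly in the state. Hence Lemma 4.2(a), on the whole state space, applies to $m^2$ and to $\tilde m^2$ on $[\beta,2\beta]$, with an arbitrarily large constant $\psi$. It follows that

$$t\log\tau\to\infty\quad\text{in probability}.\tag{4.4}$$

On $\mathcal A$, centering $U$ and $\tilde U$ changes $(I,\tilde I)$ with probability $O(\sqrt\beta)$. After centering, both indicators equal $1$ with probability $(\pi-\theta)/(2\pi)$, and exactly one does with probability $\theta/\pi$. By (4.3) and the exponential moment bounds, uniformly on $\mathcal A\cap\{D>0\}$,

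$$Ee^{\psi(\rho)\Delta\rho/t}=1+H(\rho,\psi(\rho))+O_\psi(\sqrt\beta)+o(1).$$

For the lower bound, take $\psi=(1-\delta)\lambda$ on $[\bar\rho+\delta,1-\delta]$, extended to a positive continuous function. On this compact interval $H(\rho,\psi(\rho))<0$, so Lemma 4.2(a) applies when $\beta$ is small. By (4.1) and (4.4), with probability tending to one,

$$t\log T\ge(1-\delta)\int_{\bar\rho+\delta}^{1-\delta}\lambda(\rho)\,d\rho-\delta.$$

For the upper bound, take $\psi(\rho)=\lambda(\min(\rho,1-\delta))+\delta$ on $[-1,1]$. Then $H(\rho,\psi(\rho))>0$ on $[-1,1-\delta]$, and $\int_{-1}^1\psi\le\Lambda+C\sqrt\delta$. For small $\beta$, Lemma 4.2(b) applies on $\mathcal A\cap\{D>\delta\}$. By (4.2), (4.4) and Markov's inequality, $t\log T\le\Lambda+C\sqrt\delta$ with probability tending to one. Letting $\delta\to0$ completes the proof. □

## 5. Conclusions and Future Research

A common update translates two weight vectors by the same amount, so any change in their distance comes from the normalization. Roughly speaking, normalization brings them together when updates lengthen the weights on average, and drives them apart when updates shorten them. The standard perceptron adjusts its own length until these two tendencies balance. This is why one constant governs both synchronization and the advantage of normalization.

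Several questions remain open.

- Theorem 2.4 leaves a window of width $O(k^{-2})$ undecided. For $k=2$, it covers only sufficiently small and sufficiently large learning rates. We have not proved that each fixed dimension has a single critical rate.
- Theorem 4.3(i) gives the order of $\log T$, but not the limit of $k^{-1}\log T$.
- Our proofs use the identity covariance, and we do not know whether the equivalence in Theorem 3.4 holds for general covariance matrices.
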